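# Data-driven Error Estimation: A One-Line Proof for Arbitrary Classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Krishnamurthy, Lyubarskaja, Brunskill and Athey showed that the supremum of pointwise holdout error bounds controls all errors in a class at once, with no loss of confidence. We prove their theorem by one chain of three relations, based on the fact that a left-continuous distribution function commutes with suprema. The same line covers finite and infinite classes, including those whose worst error is unattained or infinite. It uses only one property of probability, continuity from below, and we show that the theorem implies this property in turn.

## 1. Introduction

In the error estimation problem of Krishnamurthy et al. (2024), each task $h$ in a class $\mathcal H$ has an unknown error $e_h$. A holdout sample gives a bound $\hat u_h$ that is at least $e_h$ with probability at least $1-\delta$, for one $h$ at a time. Their main theorem says that $\sup_h\hat u_h\ge\sup_h e_h$ with the same confidence.

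**Example 1: Finitely Many Means.** Let $e_h$ be the error of the $h$-th of $m$ sample means. Some task has the largest error, and the original proof follows that task through the holdout sample.

**Example 2: Linear Functionals.** Let $\hat\mu\ne\mu$ estimate a vector $\mu\in\mathbb R^d$, and put $e_h=\langle h,\mu-\hat\mu\rangle$. If $\mathcal H$ is the open unit ball, no task has the largest error. If $\mathcal H=\mathbb R^d$, the supremum is infinite.

For classes without a worst task, Krishnamurthy et al. give a second proof, using approximately worst tasks. We work instead with the distribution function of the single random variable $\sup_h\hat u_h$, so these cases need not be distinguished.

**Contributions.** (i) **One proof for every class:** Theorem 2.2 contains both Theorem 2.2 and Theorem D.1 of Krishnamurthy et al., and its proof is the display (3). (ii) **Necessity of its one ingredient:** the theorem is equivalent to continuity from below (Appendix A). (iii) **Localization without iteration:** as a secondary simplification, their localization recursion can be replaced by one maximization that is never looser (Section 2.3).

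### 1.1 Related Work

The closest argument, and the simplest earlier proof of the full theorem known to us, is the **approximate-maximizer proof** in Appendix D.1 of Krishnamurthy et al. (2024). The theorem and the comparison of $\hat u_h$ with its supremum are theirs. Remark 2.4 compares the proofs.

Once the errors are conditioned on, the theorem is a confidence-bound form of the **intersection-union principle** (Berger, 1982; Berger & Hsu, 1996). Upper confidence bounds for the largest of several normal means were studied by Fraser (1952). Choosing a bad index on one sample and testing it on another is the classical proof of **symmetrization** (Vapnik & Chervonenkis, 1971; Pollard, 1984, Chapter II).

The use of **monotonicity in place of a union bound** is also familiar, for example from Bates et al. (2021). The property of distribution functions that we use is textbook material, and is closely related to the **max-stability of quantiles** (see Chambers et al., 2024). None of these works is needed to check our proofs.

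## 2. Error Estimation Theory

Section 2.1 fixes notation, Section 2.2 proves the main theorem, and Section 2.3 treats localization.

### 2.1 Problem Setup

A realization $s$ of the **defining dataset** $S_{\rm def}$ determines a nonempty class $\mathcal H$ and, for each $h\in\mathcal H$, an estimand $\theta_h$, an estimate $\hat\theta_h$ and an error $e_h\in\mathbb R$. The **error estimation dataset** $S_{\rm err}$ is then drawn from a law $P_s$, which may depend on $s$. Krishnamurthy et al. write this law as $\Pr_{S_{\rm err}\sim\mathcal D}(\,\cdot\mid\mathcal E(s))$. Under $P_s$, the class and the errors are constants. We write $\Pr$ for the joint law of the two datasets.

Fix $\delta\in(0,1)$, and let $\hat u_h=\hat u(S_{\rm err},h,\delta)$ be real-valued statistics, which may also depend on $s$.

**Assumption 2.1 (Pointwise Validity).** For every $s$ and every $h\in\mathcal H$, we have $P_s(\hat u_h\ge e_h)\ge1-\delta$.

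Suprema may be infinite. As in the original paper, we treat them as random variables. Appendix B shows that the main theorem holds whenever the probabilities in its statement are defined.

### 2.2 Main Insight: The Supremum Moves Outside the Probability

**Theorem 2.2 (Uniform Error Bound; Krishnamurthy et al., 2024).** *Under Assumption 2.1, the statistic $\hat\xi:=\sup_{h\in\mathcal H}\hat u_h$ satisfies*

$$
P_s\Big(\hat\xi\ge\sup_{h\in\mathcal H}e_h\Big)\ge1-\delta\quad\text{for every }s, \tag{1}
$$

$$
\Pr\Big(\hat\xi\ge\sup_{h\in\mathcal H}e_h\Big)\ge1-\delta. \tag{2}
$$

*Proof.* The function $t\mapsto P_s(\hat\xi<t)$ is nondecreasing and left-continuous on $(-\infty,\infty]$, because $t_n\uparrow t$ implies $\{\hat\xi<t_n\}\uparrow\{\hat\xi<t\}$. It therefore commutes with suprema, and

$$
P_s\Big(\hat\xi<\sup_h e_h\Big)
\overset{(i)}{=}\sup_h P_s(\hat\xi<e_h)
\overset{(ii)}{\le}\sup_h P_s(\hat u_h<e_h)
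\overset{(iii)}{\le}\delta. \tag{3}
$$

Step (ii) uses $\hat u_h\le\hat\xi$, and step (iii) is Assumption 2.1. This proves (1), and averaging over $s$ gives (2). ∎

**Remark 2.3 (Why the Class Does Not Matter).** The failure event is the union of the events $\{\hat\xi<e_h\}$. These are sublevel sets of one random variable, so the sum in the union bound is replaced by a supremum, with equality. Uncountable classes cause no difficulty in (i), since every nonempty set of reals contains a nondecreasing sequence tending to its supremum.

**Remark 2.4 (Comparison with the Original Proofs).** The original finite-class proof selects a maximizer, defines its coverage event, proves a chain of inequalities on that event, and converts the chain into a probability bound. The infinite-class proof, which also works for finite classes, puts $E=\sup_h e_h$ and selects tasks $h_\varepsilon$ with $e_{h_\varepsilon}>E-\varepsilon$. It proves a guarantee with slack $\varepsilon$ and then removes the slack by continuity of probability.

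In (3), continuity is applied first. This gives an exact formula for the failure probability, after which every task is treated alike. No distinguished task, auxiliary event or intermediate guarantee is needed. The case $E=\infty$, in which the tasks $h_\varepsilon$ do not exist and the earlier argument needs a small repair, is included. We also omit the continuity hypothesis on the class, which Theorem D.1 states but does not use.

### 2.3 Localizing in One Step

Now let $e_h=\theta_h-\hat\theta_h$. Suppose that only the error of an unknown task $h^*$, fixed given $s$, is of interest, and that $\theta_{h^*}\ge c$ for a known constant $c$. Corollary 2.5 of Krishnamurthy et al. bounds $e_{h^*}$ by every term of the recursion

$$
\mathcal H_0=\mathcal H,\qquad
\hat\xi_k=\sup_{h\in\mathcal H_k}\hat u_h,\qquad
\mathcal H_{k+1}=\{h\in\mathcal H: c-\hat\theta_h\le\hat\xi_k\}.
$$

The usual inversion of tests gives a direct alternative: keep each task whose own bound is compatible with $\theta_h\ge c$. With $\sup\emptyset=-\infty$, define

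$$
\mathcal H_{\rm loc}=\{h\in\mathcal H: c-\hat\theta_h\le\hat u_h\},\qquad
\hat\xi_{\rm loc}=\sup_{h\in\mathcal H_{\rm loc}}\hat u_h .
$$

**Proposition 2.5 (One-Step Localization).** *If $P_s(\hat u_{h^*}\ge e_{h^*})\ge1-\delta$, then $P_s(\hat\xi_{\rm loc}\ge e_{h^*})\ge1-\delta$. Moreover, $\hat\xi_{\rm loc}\le\hat\xi_k$ for every $k$ and every realization of the data.*

*Proof.* If $e_{h^*}\le\hat u_{h^*}$, then $c-\hat\theta_{h^*}\le e_{h^*}\le\hat u_{h^*}$. Hence $h^*\in\mathcal H_{\rm loc}$ and $e_{h^*}\le\hat\xi_{\rm loc}$.

For the comparison, start from $\mathcal H_{\rm loc}\subseteq\mathcal H_0$. If $\mathcal H_{\rm loc}\subseteq\mathcal H_k$, then each $h\in\mathcal H_{\rm loc}$ satisfies $c-\hat\theta_h\le\hat u_h\le\hat\xi_k$, and so lies in $\mathcal H_{k+1}$. ∎

Averaging over $s$ recovers their corollary.

## 3. Conclusion

The error estimation theorem follows from one identity: conditionally on the defining data, the probability that $\hat\xi$ falls below some error is the supremum of the probabilities that it falls below each one. The identity holds for every class and reduces the theorem directly to its hypothesis.

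**Limitations:** The original proof is already short, so the saving is modest. Our proof rests on the same two facts, namely $\hat u_h\le\hat\xi$ and continuity of probability. It removes the constructions around them and introduces no new probabilistic tool. Appendix A shows that continuity cannot also be removed, but it is not a formal lower bound on proof length.

## References

Bates, S., Angelopoulos, A., Lei, L., Malik, J., and Jordan, M. I. Distribution-free, risk-controlling prediction sets. arXiv:2101.02703, 2021.

Berger, R. L. Multiparameter hypothesis testing and acceptance sampling. *Technometrics*, 24:295–300, 1982.

Berger, R. L. and Hsu, J. C. Bioequivalence trials, intersection-union tests and equivalence confidence sets. *Statistical Science*, 11:283–319, 1996.

Chambers, C. P., Miller, A., Wang, R., and Wu, Q. Max- and min-stability under first-order stochastic dominance. arXiv:2403.13138, 2024.

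Fraser, D. A. S. Confidence bounds for a set of means. *Annals of Mathematical Statistics*, 23:575–585, 1952.

Krishnamurthy, S. K., Lyubarskaja, A., Brunskill, E., and Athey, S. Data-driven error estimation: Excess risk bounds without class complexity as input. arXiv:2405.04636, first posted 2024. Numbering refers to the version with this title.

Pollard, D. *Convergence of Stochastic Processes*. Springer, 1984.

Teper, R. The induced capacity and Choquet integral monotone convergence. arXiv:0711.2375, 2007.

Vapnik, V. N. and Chervonenkis, A. Ya. On the uniform convergence of relative frequencies of events to their probabilities. *Theory of Probability and Its Applications*, 16:264–280, 1971.

## A. Equivalence with Continuity from Below

Let $\nu$ be any $[0,1]$-valued function on a $\sigma$-algebra, with $\nu(\emptyset)=0$. No additivity is assumed. The next statement is analogous to the known characterization of monotone convergence for Choquet integrals (see Teper, 2007).

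**Proposition A.1.** *The following are equivalent.*

*(a) For every increasing sequence of measurable sets, $\nu(\bigcup_n B_n)=\sup_n\nu(B_n)$.*

*(b) For every $\delta\in(0,1)$ and every nonempty family of reals $e_h$ and measurable real functions $u_h$ with $\sup_h u_h$ measurable,*

$$
\nu(u_h<e_h)\le\delta\ \text{ for all }h
\quad\Longrightarrow\quad
\nu\Big(\sup_h u_h<\sup_h e_h\Big)\le\delta .
$$

*Proof.* Assume (a). Applying it to $A\subseteq B\subseteq B\subseteq\cdots$ shows that $\nu$ is monotone. The argument for (3) uses nothing further, so (b) holds.

Assume (b). Every family as in (b) satisfies

$$
\nu\Big(\sup_h u_h<\sup_h e_h\Big)\le\sup_h\nu(u_h<e_h), \tag{4}
$$

since otherwise a $\delta$ strictly between the two sides would contradict (b).

Given $A\subseteq B$, take $(e_1,u_1)=(1,\mathbf 1_{B^c})$ and $(e_2,u_2)=(0,\mathbf 1_{A^c})$. The event on the left of (4) is $A$, and the events on the right are $B$ and $\emptyset$. Hence $\nu(A)\le\nu(B)$.

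Given $B_n\uparrow B$, take $e_n=1-1/n$ and $u_n=e_n-\mathbf 1_{B_n}$. Then $\{u_n<e_n\}=B_n$ and $\sup_n e_n=1$. Outside $B$ we have $\sup_n u_n=1$. At a point of $B$, every $u_n$ is below $1$ and all but finitely many are negative, so $\sup_n u_n<1$. Thus (4) reads $\nu(B)\le\sup_n\nu(B_n)$. Monotonicity gives the reverse inequality. ∎

In particular, (b) fails for every finitely additive probability that is not countably additive, already for a countable class with bounded errors.

## B. Details on Measurability

Suppose that $\hat\xi$ is not known to be measurable. The outer probability $P_s^*$ satisfies condition (a) on all subsets of the sample space. To see this, let $A_n$ be an increasing sequence of sets, and choose measurable $C_n\supseteq A_n$ with $P_s(C_n)=P_s^*(A_n)$. The sets $D_n=\bigcap_{m\ge n}C_m$ increase and satisfy $A_n\subseteq D_n\subseteq C_n$. Therefore

$$
P_s^*\Big(\bigcup_n A_n\Big)\le P_s\Big(\bigcup_n D_n\Big)=\sup_n P_s(D_n)=\sup_n P_s^*(A_n),
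$$

and the reverse inequality follows from monotonicity.

Hence (3) holds with $P_s^*$ in place of $P_s$. This gives (1) whenever the event in (1) is measurable. If the event in (2) is jointly measurable, then its sections are measurable, and integrating (1) over $s$ gives (2).
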